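# Using One-Sided Expert Knowledge for Reinforcement Learning at the Supervised Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert can often say that one state-action pair is not much better than another, without being able to say that the two are similar. This paper determines how many episodes are needed to learn from such knowledge. We consider episodes of length $H$ with finitely many actions, rewards in $[0,1]$ and a fixed start distribution. The expert's bounds may be asymmetric or infinite, but must satisfy the triangle inequality and a one-step condition on rewards and transitions. Let $d(\alpha)$ be the fat-shattering dimension, up to constants, of the functions that respect these bounds. If $d(\alpha)\le D\alpha^{-\kappa}$ for a fixed $\kappa>0$, an $\epsilon$-optimal policy can be learned from $\tilde O(\mathrm{poly}(H)\,D\,\epsilon^{-2-\kappa})$ episodes, without a simulator. For knowledge that compares states under equal actions, $\Omega(d(8\epsilon)/\epsilon^2)$ episodes are necessary. In particular, stochastically monotone problems on an interval need $\tilde\Theta(|A|/\epsilon^3)$ episodes, up to a polynomial in $H$, with no continuity assumption.

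**Keywords:** Reinforcement Learning, Expert Knowledge, Dominance, Sample Complexity

## 1 Introduction

A learner in a large state space must transfer what it sees in one state to others. Goetschalckx, Ramon, Blockeel and Bruynooghe [10] proposed to let an expert justify this transfer. From knowledge about rewards and transitions they derive a bound $B(x,y)$ on $|Q^*(x)-Q^*(y)|$. Their algorithm SAGA then merges state-action pairs for which this bound is small. The aim is a provably good policy from a limited number of episodes.

Merging requires a small bound in both directions, whereas much expert knowledge has only one. A fuller battery is no worse than an emptier one, although a tiny difference in charge may decide the outcome. In such a domain no two states can be merged on the expert's word, and the covering number is infinite. Optimistic exploration can also fail, because it can be drawn through exponentially many states, each slightly better than the last.

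We show that one-sided knowledge is nevertheless sufficient. The quantity that matters is the one that governs supervised learning from independent samples: the number $d(\alpha)$ of values that the expert leaves free to vary independently by $\alpha$. Our setting has finitely many actions, bounded rewards and a fixed start distribution, and the knowledge must be valid in the sense of Definition 1.

- If $d(\alpha)\le D\alpha^{-\kappa}$ for a fixed $\kappa>0$, then $\tilde O(\mathrm{poly}(H)\,D\,\epsilon^{-2-\kappa})$ episodes suffice (Theorem 1).
- For every body of knowledge that compares states under equal actions, $\Omega(d(8\epsilon)/\epsilon^2)$ episodes are necessary (Theorem 2). For such knowledge with $d(\alpha)\asymp D\alpha^{-\kappa}$, the bounds agree up to logarithms and a polynomial in $H$.
- For stochastically monotone problems on an interval, the rate is $|A|/\epsilon^3$ (Corollary 1). To our knowledge, no bound polynomial in $H$ and $1/\epsilon$ was known for this classical family.

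The main idea is to count the movement of the policy instead of the regions it discovers. A softmax policy on optimistic values can move only by lowering the optimistic value of the start distribution. That value is bounded below, so the total movement is small.

Section 2 gives the setting and earlier work. Section 3 contains the algorithm and both bounds. Section 4 applies them to example domains, and Section 5 concludes.

## 2 Background and Related Work

### 2.1 Background

The state space $S$ is a standard Borel space, the action set $A$ is finite with $|A|\ge2$, and $X=S\times A$. Each episode starts with an independent draw from an unknown distribution $\nu$. At step $h\le H$, a pair $x$ yields a reward in $[0,1]$ with mean $r_h(x)$ and a next state with law $P_h(\cdot\mid x)$. Both $r_h$ and $P_h$ are unknown and measurable. The learner can only run episodes from $\nu$.

Policies may be randomized and may depend on the history of the episode. We write $V_h^\pi(s)$ for the expected return of $\pi$ started in $s$ at step $h$, and $V_h^*,Q_h^*$ for the optimal values. A policy is *$\epsilon$-optimal* if $\mathbb E_\nu[V_1^*-V_1^\pi]\le\epsilon$.

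Put $\ell=1+\ln|A|$ and $R=2H$. For a bounded function $f$ on $X$ and a temperature $\tau>0$, the *soft value* and the *soft policy* are
$$V^\tau f(s)=\tau\ln\sum_a e^{f(s,a)/\tau},\qquad \pi(a\mid s)=e^{(f(s,a)-V^\tau f(s))/\tau}.$$
The soft value is nondecreasing in $f$ and in $\tau$. It equals the mean of $f$ under $\pi$ plus $\tau$ times the entropy of $\pi$, and
$$\max_a f(s,a)\le V^\tau f(s)\le\sum_a\pi(a\mid s)f(s,a)+\tau\ell.\tag{1}$$

### 2.2 Related Work

Two-sided knowledge is well understood. Regret bounds are known in terms of the number of aggregates [6] and of covering or zooming dimensions [19]. For Lipschitz dynamics, the dependence on the horizon can be exponential [13]. None of these results applies when no two states are known to be close.

Monotone decision processes are classical [17], and Jiang and Powell [11] prove asymptotic convergence of an algorithm that exploits monotonicity. General sample bounds use the eluder dimension and its variants [18, 12], or coverability [20]. Monotone functions have infinite eluder dimension. Section 4 gives a monotone problem with exponential coverability on which greedy optimism needs exponentially many episodes.

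Related distinctions are known for one-step problems. The star number replaces the eluder dimension when contexts are independent [9]. With feedback graphs, the independence number replaces the size of the largest acyclic subgraph [2]. For multi-step problems with feedback graphs, the regret bound of [5] uses the acyclic quantity. Our bound is of the smaller, independent-sample type, although the learner's own actions change the state distribution.

Several ingredients come from earlier work. Definition 1 is a one-sided form of the conditions in [10] and of bisimulation metrics [8]. Upper bounds built from stored points appear in [16], confidence bounds from interval averages in [7], and soft backups in [15]. Moulin and Neu [14] use regularization to make optimistic policies change slowly. The new steps are Lemma 4, which bounds the total movement by the fall of one number, the estimator of Lemma 3, and the recursion that gives the optimal exponent.

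## 3 Theory and Algorithm

We first describe the knowledge and show how samples give upper bounds on values. We then bound the movement of the policy, give the algorithm, and prove the lower bound.

### 3.1 Needed Domain Knowledge

The expert supplies measurable functions $B_h:X\times X\to[0,\infty]$ for $h\le H$. The number $B_h(x,y)$ bounds how much better $x$ can be than $y$. We always require
$$B_h(x,x)=0,\qquad B_h(x,z)\le B_h(x,y)+B_h(y,z),$$
and put $B_{H+1}=0$. Symmetry is not required.

**Definition 1 (valid knowledge).** *The knowledge is valid for a decision process if, for all $h,x,y$, there is a coupling $(s,s')$ of $P_h(\cdot\mid x)$ and $P_h(\cdot\mid y)$ with*
$$r_h(x)-r_h(y)+\mathbb E\max_a B_{h+1}\big((s,a),(s',a)\big)\le B_h(x,y).\tag{2}$$

The learner does not need to know the couplings. A problem with discount $\gamma$ is covered by multiplying the rewards and bounds at step $h$ by $\gamma^{h-1}$, and truncating at $H=\lceil(1-\gamma)^{-1}\ln\frac{2}{\epsilon(1-\gamma)}\rceil$. Truncation costs at most $\epsilon/2$. The bound of [10] then satisfies (2) with the independent coupling, so it is a special case whenever it is a pseudometric.

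**Definition 2 (free sets).** *A finite set $Y\subset X$ is $\alpha$-free at step $h$ if there are numbers $g(x)\in[0,1]$ with*
$$g(x)-g(y)+\alpha<B_h(x,y)\quad\text{for all distinct }x,y\in Y.$$
*Let $d(\alpha)$ be the supremum of the sizes of such sets, over all $h$.*

Call $f$ *consistent* at step $h$ if $f(x)\le f(y)+B_h(x,y)$ for all $x,y$. On a free set, any subset of the values can be raised by $\alpha$ without contradicting the expert. Thus $d$ is, up to constants, the fat-shattering dimension [1] of the consistent functions with values in $[0,1]$. For symmetric knowledge it is the packing number.

A *table* is a tuple $f=(f_1,\dots,f_H)$ of functions of the form
$$f_h(x)=\min\Big\{2(H-h)+1,\ \min_c\big[b_c+B_h(x,c)\big]\Big\},$$
where $c$ ranges over finitely many stored *centers* with values $b_c$. The *top table* has no centers. By the triangle inequality, each $f_h$ is consistent. Define
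$$\mathcal T_h^\tau f=r_h+P_hV^\tau f_{h+1},$$
where $V^\tau f_{H+1}$ is read as $0$.

**Lemma 1.** *If the knowledge is valid and $f$ is a table, then $\mathcal T_h^\tau f$ is consistent at step $h$.*

*Proof.* Consistency of $f_{h+1}$ gives
$$V^\tau f_{h+1}(s)-V^\tau f_{h+1}(s')\le\max_aB_{h+1}((s,a),(s',a)).$$
Take expectations under the coupling and apply (2). $\square$

A table is *$\tau$-safe* if $f_h\ge\mathcal T_h^\tau f$ everywhere, for all $h$.

**Lemma 2.** *Let $\tau\ell\le1$.*

1. *The top table is $\tau$-safe.*
2. *A $\tau$-safe table is safe at every lower temperature. It satisfies $0\le Q_h^*\le f_h\le R$ and $V_h^*\le V^\tau f_h\le R$.*
3. *The minimum of two $\tau$-safe tables is $\tau$-safe. Safety is also preserved when $f_h$ is replaced by $\min(f_h,u)$ with $u\ge\mathcal T_h^\tau f$.*

*Proof.* Part 1 follows from (1) and $r_h\le1$. Part 2 follows from monotonicity in $\tau$, from (1), and by backward induction on $h$. Part 3 holds because lowering a table cannot raise its backups. $\square$

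### 3.2 Constructing the Centers

Fix a step and write $B=B_h$. The procedure FIT receives samples $(x_i,y_i)$, $i\le n$, with $n\ge2$. Its parameters are an accuracy $\eta\in(0,1]$ and a confidence $\delta'\in(0,1)$. Put
$$J=\lceil\log_2n\rceil,\qquad\alpha=\frac{\eta}{8J},\qquad\Lambda=\ln\frac{4n}{\delta'}.$$
For indices $c,z$ with $B(x_c,x_z)<\infty$, collect the samples that lie approximately between them:
$$I(c,z)=\{i:B(x_c,x_i)+B(x_i,x_z)\le B(x_c,x_z)+J\alpha\}.$$
This set contains $c$. FIT makes each $x_c$ a center, with value
$$b_c=\min_z\bigg[\frac1{|I(c,z)|}\sum_{i\in I(c,z)}\big(y_i+B(x_c,x_i)\big)+R\sqrt{\frac{\Lambda}{|I(c,z)|}}\bigg],$$
and returns $u(x)=\min_c[b_c+B(x,x_c)]$.

We use two facts about finite directed graphs. A set is *independent* if no arc joins two distinct members.

- (Turán's bound.) If there are $N$ vertices and the underlying simple graph has average degree $\Delta$, there is an independent set of size at least $N/(\Delta+1)$.
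- (Chvátal and Lovász [4].) There is an independent set that every vertex can reach by a path of length at most two.

**Lemma 3.** *Let the samples be independent and identically distributed, with $x_i\sim\mu$, $y_i\in[0,R]$ and $\mathbb E[y_i\mid x_i]=g(x_i)$ for a consistent $g:X\to[0,R]$. Let $q\in(0,1]$ and suppose that*
$$n\ge\frac{276\,R^3\,d(\alpha)\,J\Lambda}{q\,\eta^2}.\tag{3}$$
*Then, with probability at least $1-\delta'$,*
$$u\ge g\text{ everywhere},\qquad\mu(u-g>\eta)\le q,\qquad\mathbb E_\mu\min(u-g,R)\le2\eta.\tag{4}$$

*Proof.* Define the slack
$$G(x,y)=B(x,y)+g(y)-g(x).$$
It is nonnegative, vanishes on the diagonal and satisfies the triangle inequality. Replacing $B$ by $G$ does not change the sets $I(c,z)$.

*Noise.* Condition on the $x_i$. By Hoeffding's inequality, except with probability $2n^2e^{-2\Lambda}\le\delta'/2$, the average of $y_i-g(x_i)$ over each $I=I(c,z)$ has absolute value at most $R\sqrt{\Lambda/|I|}$. On this event, for all admissible $c,z$,
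$$0\le b_c-g(x_c)\le\max_{i\in I}G(x_c,x_i)+2R\sqrt{\Lambda/|I|}.\tag{5}$$
Consistency of $g$ now gives $u\ge g$.

*Most samples begin a long interval.* Draw an arc $i\to j$, loops included, when $G(x_i,x_j)\le\alpha$. Splitting an independent set by the unit interval containing $g(x_i)$ gives at most $R$ sets that are $\alpha$-free. So independent sets have size at most $d'=Rd(\alpha)$.

Call $c$ *$k$-good* if some $z$ has $G(x_c,x_z)\le J\alpha$ and $|I(c,z)|\ge k$. Every $i\in I(c,z)$ then has $G(x_c,x_i)\le2J\alpha$, so (5) gives
$$b_c-g(x_c)\le2J\alpha+2R\sqrt{\Lambda/k}.\tag{6}$$

We claim that at most $4d'kJ$ indices are not $k$-good. Let $Y_0$ be the set of these indices. Let $Y_{j+1}$ consist of the members of $Y_j$ with at least $2k$ out-neighbours in $Y_j$. The simple graph on $Y_j\setminus Y_{j+1}$ has average degree at most $4k-4$, so Turán's bound gives $|Y_j\setminus Y_{j+1}|\le4d'k$.

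If $|Y_0|>4d'kJ$, there is therefore some $c\in Y_J$. At least $(2k)^J$ walks of length $J$ start at $c$. Since $2^J\ge n$, at least $k^J$ of them end at the same index $z$. Every vertex $i$ on such a walk satisfies
$$G(x_c,x_i)+G(x_i,x_z)\le J\alpha,$$
and so lies in $I(c,z)$. Hence $|I(c,z)|^J\ge k^J$, and also $G(x_c,x_z)\le J\alpha$. This makes $c$ $k$-good, a contradiction.

*From the sample to $\mu$.* For a set $Z$ of at most $d'$ indices, let
$$X_Z=\{x:G(x,x_c)\le2\alpha\text{ for some }c\in Z\}.$$
Let $\theta_Z=1-\mu(X_Z)$, and let $N_Z$ count the samples outside $X_Z$. Given the samples in $Z$, the variable $N_Z$ is binomial with $n-|Z|\ge n/2$ trials and parameter $\theta_Z$. Hence its conditional law satisfies $\mathbb E e^{-N_Z}\le e^{-n\theta_Z/4}$. Apply Markov's inequality and a union bound over at most $(2n)^{d'}$ sets. Except with probability $\delta'/2$, every $Z$ satisfies
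$$\theta_Z\le\frac4n(N_Z+d'\Lambda).\tag{7}$$

For $v\in[\eta,R]$, take $k=\lceil16R^2\Lambda/v^2\rceil\le17R^2\Lambda/v^2$. Apply the Chvátal–Lovász theorem to the graph on the $k$-good indices. It gives a set $Z$ of at most $d'$ such indices for which $X_Z$ contains every $k$-good sample. By (6), on $X_Z$,
$$u-g\le(2J+2)\alpha+2R\sqrt{\Lambda/k}\le v.$$
Moreover $N_Z\le4d'kJ$. By (7) and (3),
$$\mu(u-g>v)\le\frac{276\,d'J\Lambda R^2}{nv^2}\le q\frac{\eta^2}{v^2}.$$
Taking $v=\eta$ gives the second assertion in (4). Integrating over $v$ gives the third. $\square$

### 3.3 Bounding the Movement of the Policy

Lemma 3 gives accuracy only under the distribution that produced the samples. After an update, the policy changes and may reach new states. The next lemma limits this effect.

Fix a starting step $h_0$, a distribution $\sigma$ of states at that step, and a temperature $\tau$. Let $f^1\ge f^2\ge\dots\ge f^{T+1}$ be $\tau$-safe tables. Let $\pi^t$ be the soft policy of $f^t$, and $\mu_h^t$ the law of the pair at step $h$ when $\pi^t$ starts from $\sigma$. We use the same symbol for the law of the state. Define
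$$\rho_h^t=f_h^t-\mathcal T_h^\tau f^t\ge0,\qquad\Gamma_h^t=V^\tau f_h^t-V^\tau f_h^{t+1},\qquad v^t=\mathbb E_\sigma V^\tau f_{h_0}^t.$$
With $\varphi(z)=1-e^{-z/\tau}$, the *movement* is
$$m_h^t=\mathbb E_{\mu_h^t}\varphi(\Gamma_h^t),\qquad M_h=\sum_{t=1}^Tm_h^t,\qquad M=\sum_{h=h_0}^HM_h.$$

**Lemma 4.** *Let $\eta=\tau/(2H^2)$. Suppose that $\mu_h^t(\rho_h^{t+1}>\eta)\le q$ for all $t\le T$ and $h\ge h_0$. Then*
$$M\le\frac{2H}{\tau}(v^1-v^{T+1})+\frac12+H^2qT.$$

*Proof.* Put $\Delta_h^t=f_h^t-f_h^{t+1}\ge0$. The definition of the soft policy gives the identity
$$\varphi(\Gamma_h^t(s))=\sum_a\pi_h^t(a\mid s)\,\varphi(\Delta_h^t(s,a)).\tag{8}$$
Also $\pi_h^{t+1}\ge\pi_h^te^{-\Delta_h^t/\tau}$. So the total variation distance between the two policies at $s$ is at most $\varphi(\Gamma_h^t(s))$. Coupling two episodes until their actions first differ gives
$$\mathrm{TV}(\mu_h^t,\mu_h^{t+1})\le\sum_{j=h_0}^Hm_j^t.\tag{9}$$

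We next pass movement back by one step. Fix $t$ and $h<H$. Put $\bar\rho_h^t=\min(\rho_h^t,\eta)$ and $\xi=\bar\rho_h^{t+1}-\bar\rho_h^t$. Safety gives $|\xi|\le\eta$. By definition,
$$P_h\Gamma_{h+1}^t=\Delta_h^t+\rho_h^{t+1}-\rho_h^t.$$
Where $\rho_h^{t+1}\le\eta$, the right side is at most $\Delta_h^t+\xi$. The function $\varphi$ is increasing and concave, with $\varphi'=(1-\varphi)/\tau$. At these points, therefore,
$$\varphi(P_h\Gamma_{h+1}^t)\le\varphi(\Delta_h^t)+\big(1-\varphi(\Delta_h^t)\big)\frac\xi\tau\le\Big(1+\frac\eta\tau\Big)\varphi(\Delta_h^t)+\frac\xi\tau.$$
Where $\rho_h^{t+1}>\eta$, we have $\xi\ge0$ and $\varphi\le1$, so the outer inequality holds after adding $1$ on the right. Jensen's inequality and (8) now give
$$m_{h+1}^t\le\Big(1+\frac\eta\tau\Big)m_h^t+\frac1\tau\,\mathbb E_{\mu_h^t}\big[\bar\rho_h^{t+1}-\bar\rho_h^t\big]+q.\tag{10}$$

Sum over $t$. The middle terms would telescope if $\bar\rho_h^{t+1}$ were integrated against $\mu_h^{t+1}$. Since $0\le\bar\rho\le\eta$, (9) shows that these changes of measure cost at most $\eta M$ in total. The telescoped sum is at most $\eta$. Thus
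$$M_{h+1}\le M_h+\frac{1+2M}{2H^2}+qT.$$
Iterating and summing over $h$ gives
$$M\le HM_{h_0}+\frac{1+2M}{4}+\frac{H^2qT}{2}.$$
The state distribution at $h_0$ is always $\sigma$, and $\varphi(z)\le z/\tau$. Hence $M_{h_0}\le(v^1-v^{T+1})/\tau$, and rearranging proves the lemma. $\square$

### 3.4 The SOFA Algorithm

By Lemma 4, in a typical round the values change on only a small fraction of the visited states. These states may still carry large errors. Because they are rare, it is enough to solve the problem from them to a much coarser accuracy. SOFA (Soft Optimism From Asymmetric knowledge) does this recursively.

Assume that $d(\alpha)\le D\alpha^{-\kappa}$ for $0<\alpha\le1$. All calls share the constants
$$K=(60000H^5\ell)^{1/\min(\kappa,1)},\qquad p=\frac1{12HK},\qquad T=\Big\lceil\frac{100H^2\ell}{p}\Big\rceil,\qquad q=\frac1T,$$
and a confidence $\delta'$ fixed below. A call with accuracy $\epsilon$ uses
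$$\tau=\tau(\epsilon)=\frac{\min(\epsilon,2H)}{12H\ell},\qquad\eta=\frac{\tau}{2H^2}.$$
Its sample size $n(\epsilon)$ is the least $n\ge2$ satisfying (3) with $D\alpha^{-\kappa}$ in place of $d(\alpha)$.

To *update step $h$ under $\pi$*, make $n(\epsilon)$ fresh draws from the call's start distribution and follow $\pi$ through step $h$. Let $x_i$ be the pair at that step. Let $y_i$ be its reward plus $V^\tau f_{h+1}$ of the next state, using the current table. Run FIT and replace $f_h$ by $\min(f_h,u)$.

**SOFA$(h_0,\sigma,\epsilon)$** returns a table and a policy.

1. If $\epsilon\ge2H$, return the top table and any policy.
2. Let $f$ be the table returned by SOFA$(h_0,\sigma,2\epsilon)$.
3. For $t=1,\dots,T$, let $f^t$ be the current table and $\pi^t$ its soft policy, and do the following.
   - **(a)** For $h=H,\dots,h_0$:
     - Update step $h$ under $\pi^t$, and call the resulting function $\tilde f_h$.
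     - Put $U_h=\{s:V^\tau f_h^t(s)-V^\tau\tilde f_h(s)>\tau/H\}$.
     - Define $\sigma_h$ by rejection sampling. Draw from $\sigma$ and follow $\pi^t$ to step $h$. Accept the state with probability $1$ if it is in $U_h$, and with probability $p$ otherwise.
     - Let $(f',\pi_h')$ be the result of SOFA$(h,\sigma_h,K\epsilon)$. Replace $f$ by $\min(f,f')$.
   - **(b)** For $h=H,\dots,h_0$, update step $h$ under $\pi^t$ once more.
   - **(c)** Define a policy $\hat\pi^t$. At step $h$ it follows the soft policy of $\tilde f_h$, unless the state is in $U_h$. In that case it hands the rest of the episode to $\pi_h'$.
4. Return the final table $f^{T+1}$ and the policy that follows $\hat\pi^t$ for a uniformly random $t$.

Every draw is made with ordinary episodes. An episode starts from $\nu$, passes through the acceptance tests of the enclosing calls, and is abandoned if one of them rejects. By the Markov property, an accepted episode can be continued as a draw from the required distribution.

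Say that a run of FIT *succeeds* if (4) holds for $g=\mathcal T_h^\tau f$.

**Lemma 5.** *If all its runs of FIT succeed, SOFA$(h_0,\sigma,\epsilon)$ returns a $\tau(\epsilon)$-safe table $f$ and a policy $\hat\pi$ with*
$$\mathbb E_\sigma\big[V^{\tau(\epsilon)}f_{h_0}-V_{h_0}^{\hat\pi}\big]\le\epsilon.$$

*Proof.* We use induction on the recursion, which terminates because every recursive call at least doubles $\epsilon$. Lemma 2 settles the case $\epsilon\ge2H$. Recursive calls use temperatures at least $\tau$, so Lemma 2 also shows that the current table is always $\tau$-safe.

*The movement is small.* By step 2, $v^1\le\mathbb E_\sigma V_{h_0}^*+2\epsilon$. By safety, $v^{T+1}\ge\mathbb E_\sigma V_{h_0}^*$. Pass (b) ensures the hypothesis of Lemma 4, since $f_{h+1}$ is not changed after step $h$ is updated in that pass. Therefore
$$M\le48H^2\ell+\tfrac12+H^2\le50H^2\ell.\tag{11}$$

*The error of one round.* Fix $t$, and let $f^{(h)}$ be the table just after pass (a) has finished with step $h$. Put
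$$E_h=V^\tau f_h^{(h)}-V_h^{\hat\pi^t}\ge0,\qquad E_{H+1}=0.$$
Let $\tilde\rho_h$ be $\tilde f_h$ minus the backup fitted in that update. It is nonnegative, and (4) bounds its mean under $\mu_h^t$ by $2\eta$.

For $s\notin U_h$, the soft policy of $\tilde f_h$ is at most $e^{1/H}\pi_h^t(\cdot\mid s)$. Using $f_h^{(h)}\le\tilde f_h$ and (1), we get
$$E_h(s)\le\tau\ell+e^{1/H}\sum_a\pi_h^t(a\mid s)\,\big(\tilde\rho_h+P_hE_{h+1}\big)(s,a).$$
For $s\in U_h$, we have
$$E_h(s)\le V^{\tau(K\epsilon)}f_h'(s)-V_h^{\pi_h'}(s).$$
This last function is nonnegative everywhere and has mean at most $K\epsilon$ under $\sigma_h$, by induction. The acceptance probability is at most $\mu_h^t(U_h)+p$, and states in $U_h$ are always accepted. So $U_h$ contributes at most $(\mu_h^t(U_h)+p)K\epsilon$ to the mean of $E_h$.

On $U_h$ we have $\varphi(\Gamma_h^t)\ge1-e^{-1/H}\ge1/(2H)$, so $\mu_h^t(U_h)\le2Hm_h^t$. Combining the two cases,
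$$\mathbb E_{\mu_h^t}E_h\le\tau\ell+e^{1/H}\big(2\eta+\mathbb E_{\mu_{h+1}^t}E_{h+1}\big)+(2Hm_h^t+p)K\epsilon.$$

*Averaging.* Unroll this inequality over $h$ and average over $t$. The final table lies below all earlier ones, and (11) gives $2HM/T\le Hp$. Hence
$$\mathbb E_\sigma\big[V^\tau f_{h_0}^{T+1}-V_{h_0}^{\hat\pi}\big]\le e\,\big(H\tau\ell+2H\eta+2HpK\epsilon\big)\le e\Big(\frac1{12}+\frac1{12}+\frac16\Big)\epsilon\le\epsilon.\qquad\square$$

**Theorem 1 (upper bound).** *Let the knowledge be valid, with $d(\alpha)\le D\alpha^{-\kappa}$ for all $\alpha\in(0,1]$, where $D\ge1$ and $\kappa>0$ are known. Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, SOFA$(1,\nu,\epsilon)$ returns an $\epsilon$-optimal policy after*
$$\tilde O\Big(H^{16+3\kappa+10/\min(\kappa,1)}\;\frac{D}{\epsilon^{2+\kappa}}\Big)$$
*episodes. The notation hides a constant and a power of $\ln(DH|A|/(\epsilon\delta))$, both depending only on $\kappa$.*

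*Proof.* From (3), for $\epsilon\le\epsilon'<2H$ we have $n(\epsilon')\le n_0(\epsilon')^{-2-\kappa}$, where
$$n_0=\tilde O(DTH^{9+3\kappa}).$$
Give a sample weight $p^{-j}$ if it must pass $j$ acceptance tests introduced within a call and its descendants. Let $C(\epsilon')$ be the largest total weight for a call with accuracy $\epsilon'$. It is zero for $\epsilon'\ge2H$, and otherwise
$$C(\epsilon')\le C(2\epsilon')+2TH\,n(\epsilon')+\frac{TH}{p}\,C(K\epsilon').$$
We have $2^{-2-\kappa}\le1/4$. The choice of $K$ gives
$$\frac{TH}{p}K^{-2-\kappa}\le14544\,H^5\ell\,K^{-\kappa}\le\frac14.$$
By induction, $C(\epsilon')\le4THn_0(\epsilon')^{-2-\kappa}$.

The same induction, with $1\le(2H/\epsilon')^{2+\kappa}$ in place of $n(\epsilon')$, bounds the number of runs of FIT by $F=4TH(2H/\epsilon)^{2+\kappa}$. Set $\delta'=\delta/(2F)$.

As long as all earlier runs have succeeded, the current table is safe. By Lemmas 1 and 2, the next run then satisfies the hypotheses of Lemma 3, conditionally on the past. So all runs succeed with probability at least $1-\delta/2$. Lemma 5 and the inequality $V^\tau f_1\ge V_1^*$ then show that the returned policy is $\epsilon$-optimal.

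An episode passes $j$ tests with probability at least $p^j$. Put $\lambda=\ln(2C(\epsilon)/\delta)$. A sample of weight $p^{-j}$ takes more than $\lceil p^{-j}\lambda\rceil$ episodes with probability at most $e^{-\lambda}$, and there are at most $C(\epsilon)$ samples. So with probability at least $1-\delta/2$, at most $(1+\lambda)C(\epsilon)$ episodes are used. Substituting $T=\tilde O(H^3K)$ gives the bound. $\square$

Every center is a sampled pair. If arithmetic and evaluations of $B_h$ have unit cost, time and memory are polynomial in the number of episodes and in $|A|$.

### 3.5 A Lower Bound

Say that the knowledge *compares states under equal actions* if
$$B_h((s,a),(s',a'))=\begin{cases}b_h(s,s')&a=a',\\ \infty&a\ne a',\end{cases}$$
for some functions $b_h$. The next bound holds for every such body of knowledge. Its last step is the usual bandit argument [3].

**Theorem 2 (lower bound).** *Let the knowledge compare states under equal actions, and let $\epsilon\le1/32$. Suppose that a learner uses at most $N$ episodes, where $N$ is finite and*
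$$N\le\frac{d(8\epsilon)}{12288\,\epsilon^2}.$$
*Then, on some decision process for which the knowledge is valid, its policy fails to be $\epsilon$-optimal with probability at least $1/7$.*

*Proof.* Put $\alpha=8\epsilon$. Take a set of size at least $192\alpha^2N$ that is $\alpha$-free at some step $h$. Keep its largest part with a single action and with values in one quarter of $[0,1]$. After shifting the values, we have states $s_1,\dots,s_m$ and numbers $g_i\in[1/4,1/2]$ such that
$$m|A|\ge48\alpha^2N,\qquad g_i-g_j+\alpha<b_h(s_i,s_j)\quad(i\ne j).$$

Choose actions $a_1,\dots,a_m$ independently and uniformly. At step $h$ use Bernoulli rewards with mean
$$r_h(s,a)=\min\Big\{1,\ \min_i\big[g_i+\alpha\mathbf 1\{a=a_i\}+b_h(s,s_i)\big]\Big\}.$$
This function is consistent, and $r_h(s_i,a)=g_i+\alpha\mathbf 1\{a=a_i\}$. Let all other rewards be zero. Let $\nu$ and all transitions be uniform on the $s_i$. Then (2) holds with the identical coupling.

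Fix $i$ and all $a_j$ with $j\ne i$. Consider also the process with no increment at $s_i$, and let $N_a$ be the expected number of times $a$ is tried there at step $h$. Then $\sum_aN_a\le N/m$. The Kullback–Leibler divergence from the law of the data in this process to its law when $a_i=a$ is at most $6\alpha^2N_a$.

By Pinsker's and Jensen's inequalities, the returned policy chooses $a_i$ at $s_i$ with average probability at most
$$\frac1{|A|}+\sqrt{\frac{3\alpha^2N}{m|A|}}\le\frac34.$$
Its expected loss is therefore at least $\alpha/4$. The loss never exceeds $\alpha$, so it exceeds $\alpha/8=\epsilon$ with probability at least $1/7$. Some choice of $a_1,\dots,a_m$ attains this. $\square$

## 4 Example Domains

We apply the theorems to three domains. No numerical experiments are reported.

**Monotone problems.** Let $S$ carry a known measurable partial order of width $w$, so that at most $w$ states are pairwise incomparable. A process is *stochastically monotone* if, whenever $s\preceq s'$, each action has at least as large a mean reward in $s'$ as in $s$, and the two next states can be coupled so that they remain ordered. On the real line this is ordinary stochastic dominance. Standard models of machine replacement have this form.

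**Corollary 1.** *Stochastically monotone processes on an order of width $w$ can be learned to accuracy $\epsilon$ with $\tilde O(H^{29}w|A|/\epsilon^3)$ episodes. For $S=[0,1]$, $\epsilon\le1/32$ and failure probability below $1/7$, every learner needs $\Omega(|A|/\epsilon^3)$ episodes.*

*Proof.* Take $b_h(s,s')=0$ if $s\preceq s'$, and $\infty$ otherwise. This knowledge is valid. In an $\alpha$-free set, pairs with the same action whose values differ by at most $\alpha$ have incomparable states. Hence $d(\alpha)\le w|A|\lceil1/\alpha\rceil$. On $[0,1]$, take $g(s,a)=s$ on $\lceil1/\alpha\rceil$ states spaced more than $\alpha$ apart. This shows $d(\alpha)\ge|A|/\alpha$. Apply Theorems 1 and 2. $\square$

Greedy optimism does not give this result. Take $H\ge3$, $A=\{0,1\}$ and start state $0$. For $h<H$, action $a$ moves $s$ to $\min(1,s+a2^{-h})$ and pays $(1-a)2^{-h-1}$. The last step pays $\mathbf 1\{s\ge z\}$ for an unknown $z$. This process is stochastically monotone.

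Suppose that $z=1/2$, and that the learner always acts optimally for the most favourable $z$ consistent with its observations. It ends successive episodes in $0,\ 2^{1-H},\ 2\cdot2^{1-H},\dots$, and so loses at least $3/4$ in each of $2^{H-2}$ episodes. Deterministic policies reach $2^{H-1}$ different final states, so coverability is exponential as well.

**Order in one coordinate, distance in the others.** Let $S=[0,1]^m$ with $m\ge2$ fixed, and let $L\ge1$. Suppose that the expert gives
$$b_h(s,s')=\begin{cases}L\max_{i\ge2}|s_i-s_i'|&s_1\le s_1',\\ \infty&\text{otherwise.}\end{cases}$$
Cut the last $m-1$ coordinates into cubes of side $\alpha/(2L)$, and the values into intervals of length $\alpha/2$. A free set has at most one member for each action, cube and interval. Conversely, a grid with spacing above $\alpha$ in the first coordinate and above $\alpha/L$ in the others is free, with $g=s_1$.

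Thus $d(\alpha)\asymp|A|L^{m-1}\alpha^{-m}$, and the optimal rate for processes on which this knowledge is valid is $\epsilon^{-(m+2)}$. This is also the rate for Lipschitz knowledge in dimension $m$. Monotonicity can therefore replace continuity in one coordinate without changing the exponent.

**Order in two coordinates.** For the coordinatewise order on $[0,1]^2$, the states $(u,1-u)$ are pairwise incomparable, so $d(\alpha)=\infty$. By Theorem 2, no finite number of episodes suffices for all stochastically monotone processes on this space.

## 5 Conclusions

An expert does not have to identify similar states to make learning feasible. One-sided bounds that satisfy the triangle inequality and (2) are enough whenever $d(\alpha)$ grows polynomially. For knowledge that compares states under equal actions, with $d(\alpha)\asymp\alpha^{-\kappa}$ and $\kappa>0$, the optimal exponent is $2+\kappa$. Relative to the one-step problem, exploration then costs only logarithms and a polynomial in the horizon.

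The result has limits. The power of $H$ is large and has not been optimized, so SOFA is not a practical algorithm as it stands. The guarantee concerns the returned policy, not the regret during learning. The proof also needs a fixed start distribution, which anchors Lemma 4.

Finally, condition (2) concerns rewards and transitions. If the expert promises only that $Q^*$ is consistent, soft backups need not be, and Lemma 1 fails. We do not know whether $d(\alpha)$ still gives a polynomial bound under that weaker promise.

## References

1. N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4), 1997.
2. N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM Journal on Computing*, 46(6), 2017.
3. P. Auer, N.Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.
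4. V. Chvátal and L. Lovász. Every directed graph has a semi-kernel. In *Hypergraph Seminar*, Lecture Notes in Mathematics 411, 1974.
5. C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Reinforcement learning with feedback graphs. In *NeurIPS*, 2020.
6. S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.
7. L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9(3), 2003.
8. N. Ferns, P. Panangaden, and D. Precup. Metrics for finite Markov decision processes. In *UAI*, 2004.
9. D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In *COLT*, 2021.
10. R. Goetschalckx, J. Ramon, H. Blockeel, and M. Bruynooghe. Using expert knowledge to construct state-action aggregations for reinforcement learning. Report CW 445, K.U.Leuven, 2006.
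11. D. Jiang and W. Powell. An approximate dynamic programming algorithm for monotone value functions. *Operations Research*, 63(6), 2015.
12. C. Jin, Q. Liu, and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. In *NeurIPS*, 2021.
13. D. Maran, A. M. Metelli, M. Papini, and M. Restelli. No-regret reinforcement learning in smooth MDPs. In *ICML*, 2024.
14. A. Moulin and G. Neu. Optimistic planning by regularized dynamic programming. In *ICML*, 2023.
15. G. Neu, A. Jonsson, and V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
16. J. Pazis and R. Parr. PAC optimal exploration in continuous space Markov decision processes. In *AAAI*, 2013.
17. M. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
18. D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*, 2013.
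19. S. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization in online reinforcement learning. arXiv:2110.15843, 2021.
20. T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. In *ICLR*, 2023.
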